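# Balanced Allocations in Batches: Sharp Constants and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

In the batched allocation model, $m$ balls are placed into $n$ bins in groups of $b$, and each ball sees only the loads from the start of its group. Los and Sauerwald showed that Two-Choice and related processes have gap $O(b/n+\log n)$ for $n\le b\le n^3$. We remove the restriction on $b$ and determine the leading constants. Balls have independent weights from a fixed distribution with mean one and a finite exponential moment, and ties between bins are resolved once per batch.

1. Let $p$ be a non-decreasing probability vector with entries $O(1/n)$ and a constant bias. For all $b\ge 1$ and all $m$, with high probability the maximum and minimum loads differ by at most $b(p_n-p_1)+O(\sqrt{(b/n)\log n}+\log n)$. For $d$-Choice with constant $d\geq 2$ and $b=\omega(n\log n)$, the gap is at most $(d-1+o(1))\,b/n$, and this is attained at $m=b$.
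2. In the long run the gap of Two-Choice is smaller and has a phase transition. At the end of a batch with $m=\omega(b^2/n)$, with probability $1-o(1)$ it is $(2/3+o(1))\,b/n$ if $n\log n\ll b\ll n^3$, and $(1/2+o(1))\,b/n$ if $b\gg n^3$. In both regimes we determine the whole sorted load vector up to $o(b/n)$, for every $(1+\beta)$-process with constant $\beta$.

We also show that monotonicity of $p$ cannot be replaced by the prefix-sum condition used in earlier work.

## 1 Introduction

**Motivation.** The Two-Choice process gives each ball to the lighter of two random bins. With up-to-date loads, its *gap*, the maximum load minus the average load, is $\log_2\log n+O(1)$ for any number of balls [ABKU99, BCSV06]. Dispatchers working in parallel have to rely on older information. They then favour the same light bins for too long, and these become the heavy bins. Mitzenmacher [M00] and Dahlin [D00] observed this herd behaviour in queueing models. We ask how large the resulting imbalance is when the information is refreshed every $b$ balls.

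**Related Work.** The batched model is due to Berenbrink, Czumaj, Englert, Friedetzky and Nagel [BCEFN12], who bounded the gap of Two-Choice by $O(\log n)$ for $b=n$.

The work closest to ours is by Los and Sauerwald [LS22a]. They build on the hyperbolic cosine potential of Peres, Talwar and Wieder [PTW15], and treat weighted balls and a class of processes. They obtain the bound $O((b/n)\log n)$ for all $b\ge n$ (see also [LS23b]). Their main theorem gives $O(b/n+\log n)$ for $n\le b\le n^3$. Their lower bound $\Omega(b/n)$ comes from the first one or two batches. They leave open the cases of $b<n$, of $b>n^3$ and of varying batch sizes.

Two later papers by the same authors go further. In [LS22b] they find the order of the gap of unweighted Two-Choice for a range of batch sizes up to $n\log n$. For example, it is $\Theta(\log n/\log\log n)$ for $b=n$. We do not improve those bounds. In [LS23a] they prove that a tuned $(1+\beta)$-process has gap $O(\sqrt{(b/n)\log n})$ for $2n\log n\le b\le n^3$. All these results concern the order of the gap. We are not aware of earlier work that gives the leading constant for Two-Choice with large batches, or its long-run load profile.

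| Process | Batch size | Time | Gap | Reference |
|---|---|---|---|---|
| Two-Choice | $b\ge n$ | any $m$ | $O(\frac bn\log n)$ | [LS22a] |
| Two-Choice | $n\le b\le n^3$ | any $m$ | $O(\frac bn+\log n)$ | [LS22a] |
| tuned $(1+\beta)$ | $2n\log n\le b\le n^3$ | batch ends | $O(\sqrt{\frac bn\log n})$ | [LS23a] |
| $(1+\beta)$, any $\beta\in(0,1]$ | $b\ge1$ | any $m$ | $\le\beta\frac bn+O(\sqrt{\frac bn\log n}+\frac{\log n}\beta)$ | Cor. 3.2 |
| $d$-Choice, constant $d\geq 2$ | $b\ge1$ | any $m$ | $\le(d-1)\frac bn+O(\sqrt{\frac bn\log n}+\log n)$ | Cor. 3.2 |
| $(1+\beta)$, constant $\beta$ | $n\log n\ll b\ll n^3$ | batch ends, $m\gg b^2/n$ | $(\frac\beta2+\frac{\beta^2}6+o(1))\frac bn$ | Thm. 4.1 |
| $(1+\beta)$, constant $\beta$ | $b\gg n^3$ | batch ends, $m\gg b^2/n$ | $(\frac\beta2+o(1))\frac bn$ | Thm. 4.1 |

*Table 1. Each entry refers to a given time $m$ and allows weights. The last two rows hold with probability $1-o(1)$, the others with probability $1-n^{-\Omega(1)}$. Two-Choice is the case $\beta=1$.*

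**Our Results.** Let $p_i$ be the probability of choosing the $i$-th heaviest bin. Theorem 3.1 applies to non-decreasing vectors $p$ that are bounded and not too close to uniform. It bounds the difference between the maximum and minimum load by $b(p_n-p_1)$ plus an explicit error term, for any fixed sequence of batch sizes between $1$ and $b$. For convex $p$ and equal batches, it bounds the gap by $b(p_n-1/n)$ plus an error of the same order. Both leading terms are attained after the first batch (Proposition 7.1).

Theorem 4.1 shows that the first batch is not typical. For the $(1+\beta)$-process with constant $\beta$, the sorted load vector approaches a deterministic profile after $\omega(b/n)$ batches. The profile is quadratic if $n\log n\ll b\ll n^3$ and linear if $b\gg n^3$. The gap of Two-Choice therefore drops from about $b/n$ to about $\frac23\cdot\frac bn$ or $\frac12\cdot\frac bn$, respectively. These constants do not depend on the weight distribution.

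The main theorem of [LS22a] is stated under a prefix-sum condition that also admits non-monotone vectors. Proposition 7.2 shows that the bound fails in that generality, since one such vector has gap $\Omega((b/n)\log n)$. This example does not affect their result for the monotone processes that we compare with.

The proof of Theorem 3.1 rests on a deterministic counting argument. It treats random fluctuations as errors in the comparison of nearly equal loads, an idea used for delays in [LS22b]. For Theorem 4.1, the noise-free dynamics has a continuum of fixed points, and we must find the one that the noise selects. A selection effect of this kind, in a different system, is studied in [MP14]. For $b\gg n^3$ we adapt the Wasserstein analysis of Langevin algorithms by Durmus, Majewski and Miasojedow [DMM19], and use a central limit theorem of Bonis [B20].

**Organization.** Section 2 defines the model, and Section 3 proves the upper bound for all batch sizes. Section 4 states the long-run theorem and reduces it to a mean-square estimate. Sections 5 and 6 prove this estimate in the two regimes. Section 7 contains the lower bounds, and Section 8 lists open problems. Appendix A states the two external results that we use.

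## 2 Notation

### 2.1 Batched Model and Weights

There are $n\ge2$ initially empty bins. Ball weights are independent copies of a fixed random variable $W\ge0$ with $\mathbf E W=1$ and $\mathbf E e^{\lambda W}<\infty$ for some $\lambda>0$. Let $\mu:=\mathbf EW^2\ge1$. By Taylor's theorem, there is a constant $S\ge1$ with
$$\mathbf Ee^{\alpha W}\le1+\alpha+S\alpha^2\qquad\text{for }|\alpha|\le1/S.\tag{1}$$

Let $x^t$ be the load vector after $t$ balls. Subtracting the average load and sorting non-increasingly gives the vector $y^t$. We write
$$\operatorname{Gap}(t):=y_1^t,\qquad\operatorname{Range}(t):=y_1^t-y_n^t,\qquad B:=b/n .$$

A process is given by a probability vector $p$. At the start of a batch, the bins are ranked from heaviest to lightest, with ties resolved by any rule depending on the past. Each ball of the batch goes to the bin of rank $i$ with probability $p_i$, independently of the other balls and of the weights. This is the model of [LS22a, Theorem 5.1]. We do not treat the variant in which every ball resolves ties separately. Batches have size $b$ unless stated otherwise. Logarithms are natural.

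### 2.2 Classes of Processes

The $d$-Choice process has $p_i=(i^d-(i-1)^d)/n^d$. The $(1+\beta)$-process, for $\beta\in(0,1]$, has
$$p_i=\frac{1-\beta}n+\beta\cdot\frac{2i-1}{n^2}.$$
Both vectors are convex in $i$. We use four conditions, of which the first three are from [LS22a].

- **Condition $\mathcal D_0$:** $p$ is non-decreasing.
- **Condition $\mathcal D_1(\delta,\epsilon)$:** $p_{\delta n}\le(1-\epsilon)/n$.
- **Condition $\mathcal D_2(C)$:** $\max_ip_i\le C/n$.
- **Condition $\mathcal D_3(\delta,\epsilon)$:** there are index sets $I,I'$, each of size at least $\delta n$, with $p_{i'}-p_i\ge\epsilon/n$ for all $i\in I$ and $i'\in I'$.

The parameters are positive and may depend on $n$. Under $\mathcal D_2$ and $\mathcal D_3$ we have $\epsilon\le C$ and $\delta\le1/2$.

**Observation 2.1.** *Conditions $\mathcal D_0$, $\mathcal D_1(\delta,\epsilon)$ and $\mathcal D_2(C)$ imply $\mathcal D_3(\delta\epsilon/C,\epsilon)$.*

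*Proof.* Take $I=\{1,\dots,\delta n\}$ and $I'=\{i:p_i>1/n\}$. Then
$$|I'|\cdot\frac Cn\ge\sum_i(p_i-1/n)^+=\sum_i(1/n-p_i)^+\ge\delta\epsilon .\qquad∎$$

In particular, for large $n$, $d$-Choice with constant $d\ge2$ satisfies $\mathcal D_0,\mathcal D_2,\mathcal D_3$ with constant parameters. The $(1+\beta)$-process satisfies $\mathcal D_0$, $\mathcal D_2(2)$ and $\mathcal D_3(1/4,\beta/2)$, using the first and last $\lceil n/4\rceil$ indices.

## 3 A Sharp Upper Bound for All Batch Sizes

Define
$$R:=b(p_n-p_1),\qquad\nu:=28800\,S\left(\sqrt{\frac{CB\log n}\delta}+\frac{C\log n}{\epsilon\delta}\right).$$

**Theorem 3.1.** *Let $p$ satisfy $\mathcal D_0$, $\mathcal D_2(C)$ and $\mathcal D_3(\delta,\epsilon)$. Let $b\ge1$ and $m\ge0$.*

*(i) For any deterministic sequence of batch sizes in $[1,b]$ and any $\kappa\ge0$,*
$$\Pr[\operatorname{Range}(m)>R+(7+\kappa)\nu]\le2n^{-4\kappa}.$$

*(ii) Suppose that all batches have size $b$. If $p$ is convex, then*
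$$\Pr[\operatorname{Gap}(m)>b(p_n-1/n)+10\nu]\le5n^{-4}.$$
*If $p$ is concave, then $\Pr[-y_n^m>b(1/n-p_1)+10\nu]\le5n^{-4}$.*

Inserting the parameters from Section 2.2 gives the following.

**Corollary 3.2.** *For any $b\ge1$ and $m\ge0$, each of these bounds holds with probability $1-O(n^{-4})$.*

- *For the $(1+\beta)$-process with any $\beta=\beta(n)\in(0,1]$, $\operatorname{Gap}(m)\le\beta B+O(\sqrt{B\log n}+(\log n)/\beta)$.*
- *For $d$-Choice with constant $d\ge2$, $\operatorname{Gap}(m)\le(d-1)B+O(\sqrt{B\log n}+\log n)$.*

Taking $\beta=\sqrt{(\log n)/B}$ extends the bound of [LS23a] for the $(1+\beta)$-process to all $b\ge n\log n$.

For the proof, let
$$L:=\frac1\delta\left(b+\frac{18\nu n}\epsilon\right).$$
A *phase* is a sequence of consecutive batches with at most $2L$ balls in total. We first show that the fluctuations within a phase rarely exceed $\nu$. We then show that a long phase with small fluctuations reduces the range, unless the range is already close to $R$.

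### 3.1 Step 1: Fluctuations within a Phase

Fix a phase starting after ball $t_0$. Let $q_i^t$ be the conditional probability, given the past, that ball $t$ goes to the bin with label $i$. Define
$$M_i^t:=x_i^t-x_i^{t_0}-\sum_{t'=t_0+1}^tq_i^{t'},\qquad N:=2\max_{i,t}|M_i^t|,$$
where $t$ runs over the phase. Let $\alpha:=\nu n/(8SCL)$.

**Lemma 3.3.** *We have $\alpha\nu\ge100\log n$. Conditionally on the history before the phase, $\Pr[N\ge z]\le2ne^{-\alpha z/4}$ for all $z\ge\nu$.*

*Proof.* By the definition of $\nu$,
$$\alpha\nu=\frac{\delta\nu^2}{8SC(B+18\nu/\epsilon)}\ge\min\left\{\frac{\delta\nu^2}{16SCB},\frac{\epsilon\delta\nu}{288SC}\right\}\ge100\log n.$$
Also $\alpha\le\epsilon\delta/(144SC)\le1/S$. Write $q=q_i^t\le C/n$. By (1), the conditional expectation of $e^{\pm\alpha(M_i^t-M_i^{t-1})}$ is at most
$$e^{\mp\alpha q}\big(1+q(\pm\alpha+S\alpha^2)\big)\le e^{SC\alpha^2/n}.$$
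So $\exp(\pm\alpha M_i^t-SC\alpha^2(t-t_0)/n)$ are supermartingales. Within the phase, $SC\alpha^2(t-t_0)/n\le\alpha\nu/4$. The maximal inequality and a union bound give $\Pr[N\ge z]\le2ne^{-\alpha z/2+\alpha\nu/4}$, which implies the claim. ∎

A single batch is a phase, and normalizing the loads at most doubles $\max_i|M_i^t|$. Hence, for a batch starting at time $t$, the following holds with probability at least $1-2n^{-24}$, for all $i$ and all $b'$ up to the size of the batch.

> After $b'$ balls of the batch, the bin that had rank $i$ has normalized load within $\nu$ of $y_i^t+b'(p_i-1/n)$. $\qquad(2)$

### 3.2 Step 2: A Deterministic Drop of the Range

**Lemma 3.4.** *Let $D$ and $D'$ be the ranges at the start and at the end of a phase.*

*(a) We always have $D'\le\max\{D,R+N\}+N$.*

*(b) If $N\le\nu$ and the phase has more than $L$ balls, then $D'\le\max\{D-\nu,R+7\nu\}$.*

Without noise, (a) is the folklore fact that the sum of two oppositely ordered vectors has range at most the larger of their ranges.

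*Proof.* Number the batches $s=0,\dots,k-1$. Let $b_s$ be the size of batch $s$, and let $q_i(s)$ be the probability of bin $i$ in that batch. For $0\le s\le k$, put
$$d_{ij}(s):=x_i^{t_0}-x_j^{t_0}+\sum_{s'<s}b_{s'}\big(q_i(s')-q_j(s')\big).$$
This is within $N$ of the true load difference after $s$ batches, and one batch changes it by at most $R$. If $d_{ij}(s)>N$, then bin $i$ is heavier than bin $j$. By $\mathcal D_0$,
$$d_{ij}(s)>N\quad\Longrightarrow\quad d_{ij}(s+1)=d_{ij}(s)-b_s|q_i(s)-q_j(s)|.\tag{3}$$
Thus $\max\{d_{ij}(s),R+N\}$ is non-increasing in $s$, which proves (a).

For (b), assume that $N\le\nu$ and $D'>\max\{D-\nu,R+7\nu\}$. We show that the phase has at most $L$ balls. Let $i$ be a heaviest and $j$ a lightest bin at the end of the phase. Then
$$d_{ij}(k)>d_*:=\max\{D-2\nu,R+6\nu\}.$$
Since $d_*>R+N$, the sequence $d_{ij}(s)$ is non-increasing and stays in $(d_*,D]$. By (3),
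$$\sum_sb_s|q_i(s)-q_j(s)|=d_{ij}(0)-d_{ij}(k)\le2\nu.\tag{4}$$

We claim that for every bin $l$, after omitting at most one batch from the sum,
$$\sum_sb_s|q_l(s)-q_j(s)|\le9\nu.\tag{5}$$
Note that $d_{il}+d_{lj}=d_{ij}$. Suppose first that $d_{lj}(0)\ge d_{il}(0)$. Let $s_*$ be the first $s\le k$ with $d_{il}(s)>3\nu$, and let $s_*=k+1$ if there is none. We omit batch $s_*-1$, if it exists.

*Before $s_*$.* For $s<s_*$ we have
$$d_{lj}(s)>d_*-3\nu=\max\{D-5\nu,R+3\nu\}.$$
Since $d_{lj}(0)\le D$, (3) shows that the batches $s<s_*-1$ contribute at most $5\nu$ to (5).

*From $s_*$ on.* Suppose that $s_*\le k$. Then $d_{lj}(s_*)>3\nu$. For $s_*=0$ this follows from $d_{lj}(0)\ge d_{il}(0)$, and otherwise from $d_{lj}(s_*-1)>R+3\nu$. So both $d_{il}$ and $d_{lj}$ exceed $3\nu$ at time $s_*$. As long as both exceed $\nu$, neither increases, by (3). By (4), their sum decreases by at most $2\nu$ in total. By induction, both exceed $\nu$ until the end of the phase, and the batches $s\ge s_*$ contribute at most $2\nu$ to (5).

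In this case the sum is therefore at most $7\nu$. If $d_{lj}(0)<d_{il}(0)$, the symmetric argument gives $\sum_sb_s|q_l(s)-q_i(s)|\le7\nu$ with one batch omitted. Adding (4) proves (5).

Call a bin $l$ *active* in batch $s$ if $|q_l(s)-q_j(s)|\ge\epsilon/(2n)$. By (5), the batches in which a given bin is active contain at most $b+18\nu n/\epsilon=\delta L$ balls. By $\mathcal D_3$, at least $\delta n$ bins are active in each batch. Double counting gives $\delta n\sum_sb_s\le n\cdot\delta L$, as required. ∎

### 3.3 Completing the Proof of Theorem 3.1

*Proof of (i).* Truncate the last batch at ball $m$. Working backwards from $m$, group the batches into phases with more than $L$ and at most $L+b\le2L$ balls. The earliest phase may be shorter, but it starts with range $0$.

Let $Z$ and $Z'$ be the values of $(\operatorname{Range}-R-7\nu)^+$ at the start and the end of a phase. If $N\le\nu$, then $Z'\le(Z-\nu)^+$. This follows from Lemma 3.4(a) for the earliest phase and from Lemma 3.4(b) for the others. If $N>\nu$, then $Z'\le Z+2N$ by Lemma 3.4(a). In all cases,
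$$Z'\le(Z-\nu)^++3N\cdot\mathbf 1_{N>\nu}.$$

Let $\gamma:=\alpha/24$, so that $e^{-\gamma\nu}\le n^{-4}\le1/16$. Integrating the tail bound of Lemma 3.3 gives, conditionally on the past,
$$\mathbf E\,e^{3\gamma N\mathbf 1_{N>\nu}}\le1+4ne^{-\alpha\nu/8}\le\tfrac32 .$$
Hence $\mathbf Ee^{\gamma Z'}\le\frac32\big(1+\frac1{16}\mathbf Ee^{\gamma Z}\big)$. By induction, $\mathbf Ee^{\gamma Z'}\le2$ for every phase. Markov's inequality gives (i). ∎

*Proof of (ii).* Let $R^+:=b(p_n-1/n)$, and let $t$ be a multiple of $b$. Since $y^t$ is sorted and sums to zero, $y_i^t\le(1-i/n)\operatorname{Range}(t)$. Convexity gives $b(p_i-1/n)\le R^+-(1-i/n)R$. So by (i) with $\kappa=1$, with probability at least $1-2n^{-4}$,
$$y_i^t+b(p_i-1/n)\le R^++8\nu\qquad\text{for all }i.\tag{6}$$

Write $m=t+b'$ with $0\le b'<b$. If $t>0$, then (6) and (2) for the preceding batch give $y_1^t\le R^++9\nu$. For $t=0$ this is trivial. The number $y_i^t+b'(p_i-1/n)$ is a convex combination of $y_i^t$ and the left side of (6), so it is at most $R^++9\nu$. A second use of (2) gives $\operatorname{Gap}(m)\le R^++10\nu$. The total failure probability is at most $4n^{-4}+4n^{-24}\le5n^{-4}$.

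For concave $p$, apply the same argument with $y^t$ and $p-1/n$ negated and reversed. ∎

## 4 The Long-Run Load Profile

Sections 4–6 concern the $(1+\beta)$-process with constant $\beta\in(0,1]$ and $b=\omega(n\log n)$. Asymptotics are for $n\to\infty$. Implicit constants may depend on $\beta$ and $W$, but never on the number of batches. Define
$$r_i:=np_{n+1-i}=1+\beta\cdot\frac{n+1-2i}n,$$
and the two profiles
$$y_i^{\mathrm{quad}}:=\frac B4\Big(r_i^2-\frac1n\sum_jr_j^2\Big),\qquad y_i^{\mathrm{lin}}:=\frac B2(r_i-1).$$

**Theorem 4.1.** *Consider the $(1+\beta)$-process with constant $\beta\in(0,1]$ and batch size $b=\omega(n\log n)$. Let $m=\omega(b^2/n)$ be a multiple of $b$. Then the following holds with probability $1-o(1)$.*

*(i) If $b=o(n^3)$, then $\max_i|y_i^m-y_i^{\mathrm{quad}}|=o(b/n)$. In particular,*
$$\operatorname{Gap}(m)=\Big(\frac\beta2+\frac{\beta^2}6+o(1)\Big)\cdot\frac bn.$$

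*(ii) If $b=\omega(n^3)$, then $\max_i|y_i^m-y_i^{\mathrm{lin}}|=o(b/n)$. In particular,*
$$\operatorname{Gap}(m)=\Big(\frac\beta2+o(1)\Big)\cdot\frac bn.$$

Let
$$h:=\frac{\beta B}n,\qquad\sigma:=\sqrt{\mu B},\qquad\ell:=\frac\sigma h=\Theta\big(\sqrt{n^3/b}\big).$$
Here is an informal outline of the proof.

1. Without noise, there are many profiles for which a batch just reverses the order of the bins. Both $y^{\mathrm{quad}}$ and $y^{\mathrm{lin}}$ are of this kind.
2. Consecutive loads are about $h$ apart, and a batch perturbs each load by about $\sigma$. So the noise moves a bin by about $\ell$ ranks.
3. If $\ell\to\infty$, the bins mix locally in every batch. Bins that receive more balls are noisier and spread further apart. This selects the quadratic profile.
4. If $\ell\to0$, bins are rarely reordered by the noise. The variances of two consecutive batches add up to the same value for every bin. This selects the linear profile.

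### 4.1 Preliminaries

For $f\in\mathbb R^n$, let $f^\downarrow$ be its non-increasing rearrangement and $Jf$ its reversal. Let $\nabla f_k:=f_k-f_{k+1}$. Sums over $k$ run from $1$ to $n-1$, and $\|\cdot\|$ is the Euclidean norm. Let $\Pi$ be the orthogonal projection onto $\mathbb H:=\{f:\sum_if_i=0\}$.

Write $y(s):=y^{sb}$. Listing the bins from lightest to heaviest at the start of a batch gives
$$y(s+1)=\big(Jy(s)+B(r-\mathbf 1)+\xi(s)\big)^\downarrow .$$
The vectors $\xi(s)$ are independent copies of a centred vector $\xi$. It is the sum of $b$ independent copies of
$$Y:=\Pi\big(W\mathbf e_I-r/n\big),$$
where $\mathbf e_i$ is the $i$-th unit vector, $I$ is independent of $W$, and $\Pr[I=i]=r_i/n$. Therefore
$$\operatorname{Cov}(\xi)=\sigma^2\,\Pi\operatorname{diag}(r)\,\Pi-\frac Bn(r-\mathbf 1)(r-\mathbf 1)^{\mathsf T},\qquad\mathbf E\|\xi\|^2\le\sigma^2(n-1).\tag{7}$$

Put $\rho_k:=(r_k+r_{k+1})/2=1+\beta(1-2k/n)$. Then
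$$\nabla y_k^{\mathrm{quad}}=h\rho_k,\qquad\nabla y_k^{\mathrm{lin}}=h,\qquad\sum_k\rho_k=n-1 .$$
Let $y^*$ be either profile. It is sorted, lies in $\mathbb H$ and has range at most $B$. Since $r_i+r_{n+1-i}=2$, it satisfies $Jy^*+B(r-\mathbf 1)=y^*$. With $g(s):=y(s)-y^*$, the recursion becomes
$$y(s+1)=(z(s)+\xi(s))^\downarrow,\qquad\text{where }z(s):=y^*+Jg(s).\tag{8}$$

We measure the effect of sorting by
$$F_k(w):=\sum_{i\le k}(w_i^\downarrow-w_i)=\max_{|A|=k}\sum_{i\in A}w_i-\sum_{i\le k}w_i\ \ge\ 0 .$$

**Lemma 4.2.** *Conditionally on $y(s)$,*
$$\mathbf E\|g(s+1)\|^2\le\|g(s)\|^2+\sigma^2(n-1)-2\sum_k\nabla y_k^*\cdot\mathbf EF_k(z(s)+\xi(s)).$$

*Proof.* For any $w$, the identity $\|w^\downarrow\|=\|w\|$ and summation by parts give
$$\|w^\downarrow-y^*\|^2=\|w-y^*\|^2-2\sum_k\nabla y_k^*\,F_k(w).$$
Take $w=z(s)+\xi(s)$, and use (7) and (8). ∎

In the present setting $\nu=o(B)$ and $R\le2B$. Let $\mathcal G_s$ be the event $\operatorname{Range}(sb)\le3B$. Integrating Theorem 3.1(i) gives
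$$\sup_s\ \mathbf E\big[(\operatorname{Range}(sb)/B)^2\cdot\mathbf 1_{\mathcal G_s^c}\big]=o(1).\tag{9}$$
In particular, $\mathbf E\|g(s)\|^2=O(nB^2)$ for all $s$.

### 4.2 Reduction to a Mean-Square Estimate

**Lemma 4.3.** *Suppose that $\mathbf E\|g(s)\|^2=o(nB^2)$ for both $s=s_0-1$ and $s=s_0$. Then $\|g(s_0)\|_\infty/B\to0$ in probability.*

*Proof.* Fix $\eta\in(0,1/4)$. The vector $y(s)$ is sorted and $\nabla y_k^*\le2B/n$. So if $g_i(s)>4\eta B$ for some $i>\eta n$, then $g_j(s)>2\eta B$ for all $j\in(i-\eta n,i]$. This forces $\|g(s)\|^2\ge4\eta^3nB^2$. By Markov's inequality, with probability $1-o(1)$,
$$g_i(s)\le4\eta B\qquad\text{for all }i>\eta n\text{ and }s\in\{s_0-1,s_0\}.$$

Now consider $y_i(s_0-1)+b(p_i-1/n)$. For $i>\eta n$, it equals $y^*_{n+1-i}+g_i(s_0-1)$, which is at most $y_1^*+4\eta B$. For $i\le\eta n$, Theorem 3.1(ii) bounds it, with probability $1-o(1)$, by
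$$(\beta B+10\nu)+(-\beta B+2\eta B)=2\eta B+10\nu .$$
Since $y_1^*\ge0$ and $\nu=o(B)$, (2) gives $y_1(s_0)\le y_1^*+5\eta B$ with probability $1-o(1)$. Hence $g_i(s_0)\le7\eta B$ for $i\le\eta n$ as well.

The bound $g_i(s_0)\ge-7\eta B$ is symmetric, using the concave case of Theorem 3.1(ii). Finally, $\eta$ was arbitrary. ∎

To prove Theorem 4.1, it thus suffices to show that, for the appropriate profile,
$$\mathbf E\|g(s)\|^2=o(nB^2)\qquad\text{whenever }s=\omega(B).\tag{10}$$
The values of the gap then follow from $r_1\to1+\beta$ and $\frac1n\sum_jr_j^2\to1+\beta^2/3$.

## 5 Batch Sizes $n\log n\ll b\ll n^3$

In this section $y^*=y^{\mathrm{quad}}$. We have $\ell\to\infty$ and $\ell=o(n)$. For a function $\theta$ on $[0,1]$, we write $\theta_k:=\theta(k/n)$.

We first bound the sorting term of Lemma 4.2 from below, using an arbitrary test function. We then choose the test function so that sorting outweighs the noise whenever $g(s)$ is large.

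### 5.1 Step 1: The Gain from Sorting

**Lemma 5.1.** *Fix a continuous function $\chi:[0,1]\to[0,1]$ with $\chi(0)=\chi(1)=0$. Uniformly over all $z\in\mathbb R^n$ and all $1$-Lipschitz functions $\theta:[0,1]\to[1/2,2]$,*
$$\frac{2h}{\sigma^2}\sum_k\rho_k\,\mathbf EF_k(z+\xi)\ \ge\ \sum_k\chi_k\Big(2\rho_k\theta_k-\theta_k^2\,\frac{\nabla z_k}h\Big)-o(1)\cdot\Big(n+\frac{\|\nabla z\|_1}h\Big).$$

*Proof.* Changing $\chi$ by at most $\eta'$ in the supremum norm changes the sum on the right by $O(\eta')(n+\|\nabla z\|_1/h)$. We may therefore assume that $\chi$ vanishes outside $[\eta,1-\eta]$, for a constant $\eta>0$.

Fix a large constant $T$, and let $H:=\lceil T\ell\rceil=o(n)$. Let $\varphi$ be the standard normal density, and let $Q(x):=\int_x^\infty\varphi$. For $k\in[\eta n/2,(1-\eta/2)n]$ we have $\eta\le\rho_k\le2$. For these $k$, define
$$\sigma_k:=\sigma\sqrt{\rho_k},\qquad c_k:=\frac{\sqrt{\rho_k}}{\theta_k\,\ell}.$$
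Note that $\sqrt\eta/2\le c_k\ell\le3$. Consider the random sets
$$A^+:=\{k+j:1\le j\le H,\ \xi_{k+j}>jc_k\sigma_k\},$$
$$A^-:=\{k+1-j:1\le j\le H,\ \xi_{k+1-j}<-jc_k\sigma_k\}.$$

*Normal approximation.* Let $i\ne i'$ lie in $(k-H,k+H]$. By (7), the covariance matrix of $(\xi_i,\xi_{i'})/\sigma_k$ tends to the identity. Moreover, $b\,\mathbf E|Y_i|^3=O(B)=o(\sigma_k^3)$. By Lyapunov's central limit theorem, this pair converges to two independent standard normal variables. The argument applies along any sequence of choices of $k,i,i'$, so the distribution functions converge uniformly over these choices. Truncated means converge too, because the second moments are bounded. Thus, uniformly,
$$\Pr[k+j\in A^+]=Q(jc_k)+o(1),\qquad\mathbf E[\xi_{k+j}\mathbf 1_{k+j\in A^+}]=\sigma_k\big(\varphi(jc_k)+o(1)\big).$$
The same holds for $A^-$, with $-\xi_{k+1-j}$ in place of $\xi_{k+j}$. Any two of the $2H$ membership indicators have covariance $o(1)$. So $|A^+|-|A^-|$ has mean $o(H)$ and variance at most $2H+o(H^2)$. Since $\ell\to\infty$, the imbalance $\Delta:=\big||A^+|-|A^-|\big|$ satisfies $\mathbf E\Delta=o(\ell)$.

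*A single index $k$.* Discard $\Delta$ elements from the larger of the two sets. In $\{1,\dots,k\}$, replace the remaining elements of $A^-$ by those of $A^+$, and use the resulting set in the definition of $F_k$. Let $v_k:=\sum_{|i-k|<H}|\nabla z_i|$. Bounding the discarded terms with the Cauchy–Schwarz inequality gives
$$F_k(z+\xi)\ge\sum_{i\in A^+}(z_i-z_k+\xi_i)-\sum_{i\in A^-}(z_i-z_k+\xi_i)-\Delta v_k-\Big(\Delta\sum_{i=k-H+1}^{k+H}\xi_i^2\Big)^{1/2}.$$
The last term has expectation $o(\ell\sigma)$. Since $z_{k+1-j}-z_{k+j}=\sum_{|i-k|<j}\nabla z_i$, we get
$$\mathbf EF_k(z+\xi)\ge2\sigma_k\sum_{j=1}^H\varphi(jc_k)-\sum_{j=1}^HQ(jc_k)\sum_{|i-k|<j}\nabla z_i-o(\ell)(\sigma+v_k).\tag{11}$$

*Summation.* Multiply (11) by $2h\rho_k\chi_k/\sigma^2=2\rho_k\chi_k/(h\ell^2)$, and sum over $k$. Since $F_k\ge0$ and $\chi\le1$, the result is a lower bound on the left side of the lemma. Since $\sum_kv_k\le2H\|\nabla z\|_1$, the error terms add up to $o(1)(n+\|\nabla z\|_1/h)$.

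Write $\varepsilon_T$ for any quantity that tends to $0$ uniformly when first $n\to\infty$ and then $T\to\infty$. Riemann sums for $\int_0^\infty\varphi=\frac12$ and $\int_0^\infty2xQ(x)\,dx=\frac12$ give
$$c_k\sum_{j=1}^H\varphi(jc_k)=\tfrac12+\varepsilon_T,\qquad c_k^2\sum_{j=1}^H(2j-1)Q(jc_k)=\tfrac12+\varepsilon_T.$$
As $\sigma_k/c_k=h\ell^2\theta_k$, the first term of (11) contributes $2\rho_k\chi_k\theta_k+\varepsilon_T$ for each $k$.

For the second term, we collect the coefficient of $-\nabla z_i/h$. For $i\notin[\eta n/2,(1-\eta/2)n]$, both this coefficient and $\chi_i$ are zero. For the other $i$, and $|k-i|<j\le H$, we have $\rho_k\chi_k=\rho_i\chi_i+o(1)$ and $jc_k=jc_i+o(1)$. The coefficient is therefore
$$\frac2{\ell^2}\sum_{j=1}^H\sum_{|k-i|<j}\rho_k\chi_kQ(jc_k)=\frac{2\rho_i\chi_i}{\ell^2}\sum_{j=1}^H(2j-1)Q(jc_i)+o(1)=\chi_i\theta_i^2+\varepsilon_T.$$
This proves the lemma with $\varepsilon_T$ in place of $o(1)$. Letting $T\to\infty$ finishes the proof. ∎

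### 5.2 Step 2: Completing the Proof of Theorem 4.1(i)

Fix $\eta\in(0,1/2)$, and let $\chi(x):=\min\{1,x/\eta,(1-x)/\eta\}$. The constants in $O(\cdot)$ below do not depend on $\eta$. Define
$$V_s:=\frac{\|g(s)\|^2}{nB^2},\qquad\Lambda(f):=\sum_k\chi_k\nabla f_k=\sum_{i=1}^n(\chi_i-\chi_{i-1})f_i .$$
Since $\chi$ is symmetric, $\Lambda(Jf)=-\Lambda(f)$. Since $\chi$ is concave, the coefficients $\chi_i-\chi_{i-1}$ are non-increasing, and so $\Lambda(w^\downarrow)\ge\Lambda(w)$. By (8) and (9), the numbers $\bar\Lambda_s:=\mathbf E\Lambda(g(s))/(\beta B)$ satisfy
$$\bar\Lambda_{s+1}\ge-\bar\Lambda_s,\qquad\bar\Lambda_s=O(1).\tag{12}$$

*The test function.* Condition on a value of $y(s)$ for which $\mathcal G_s$ holds, and put $f:=Jg(s)$. Then $f\in\mathbb H$, and both $\|f\|_\infty$ and $\|\nabla f\|_1$ are at most $4B$. Let $\psi$ be the piecewise linear function with
$$\psi_k:=-\frac1{8nB}\sum_{i\le k}f_i\qquad(0\le k\le n).$$
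It is $\frac12$-Lipschitz and vanishes at $0$ and $1$, so $|\psi|\le1/4$. Hence $\theta:=\sqrt{1+\psi}$ is admissible in Lemma 5.1. By the Cauchy–Schwarz inequality and summation by parts,
$$(1-\theta_k)^2\le\psi_k^2\le\frac{V_s}{64},\qquad\sum_k\psi_k\nabla f_k=-\frac{\|f\|^2}{8nB}=-\frac{BV_s}8 .$$
Wherever $\chi_k<1$, we have $|\psi_k|\le\eta/2$. Therefore
$$\sum_k\chi_k\theta_k^2\,\nabla f_k\le\Lambda(f)-\frac{BV_s}8+2\eta B .$$

*The drift.* We have $\nabla z(s)_k=h\rho_k+\nabla f_k$ and $\|\nabla z(s)\|_1/h=O(n)$. Combining Lemmas 4.2 and 5.1 with $\sum_k\rho_k=n-1$ gives
$$\begin{aligned}\frac{\mathbf E\|g(s+1)\|^2-\|g(s)\|^2}{\sigma^2}&\le\sum_k(1-\chi_k)\rho_k+\sum_k\chi_k\rho_k(1-\theta_k)^2+\frac1h\sum_k\chi_k\theta_k^2\nabla f_k+o(n)\\&\le n\Big(-\frac{V_s}{10}-\frac{\Lambda(g(s))}{\beta B}+O(\eta)+o(1)\Big).\end{aligned}$$
The second line uses $\frac1{8\beta}-\frac1{64}\ge\frac1{10}$.

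If $\mathcal G_s$ fails, the left side is at most $n$ by Lemma 4.2. In that case also $1+V_s+|\Lambda(g(s))|/B=O((\operatorname{Range}(sb)/B)^2)$. So by (9), removing the conditioning costs only $o(n)$, and
$$\mathbf EV_{s+1}-\mathbf EV_s\le\frac\mu B\Big(-\frac{\mathbf EV_s}{10}-\bar\Lambda_s+O(\eta)+o(1)\Big).$$

By (12), $-\bar\Lambda_s\le(\bar\Lambda_{s+1}-\bar\Lambda_s)/2$. The corrected potential $U_s:=\mathbf EV_s-\frac\mu{2B}\bar\Lambda_s$ equals $\mathbf EV_s+O(1/B)$, and so it satisfies
$$U_{s+1}\le\Big(1-\frac\mu{10B}\Big)U_s+\frac\mu B\big(O(\eta)+o(1)\big).$$
Since $U_0=O(1)$, we get $\mathbf EV_s\le O(\eta)+o(1)$ for $s=\omega(B)$. As $\eta$ was arbitrary, (10) follows. ∎

## 6 Batch Sizes $b\gg n^3$

In this section $y^*=y^{\mathrm{lin}}$ and $\ell\to0$. Define
$$u(s):=\frac{g(s)}h,\qquad\mathcal K:=\{f\in\mathbb H:\|\nabla f\|_\infty\le1\},\qquad\operatorname{ex}(f):=\sum_k(|\nabla f_k|-1)^+ .$$
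Let $v$ be uniformly distributed on $\mathcal K$. The map $f\mapsto\nabla f$ is a linear bijection from $\mathbb H$ to $\mathbb R^{n-1}$, with inverse
$$f_i=\sum_k(\mathbf 1_{k\ge i}-k/n)\,\nabla f_k.\tag{13}$$
So the $\nabla v_k$ are independent and uniform on $[-1,1]$, and $\mathbf E\|v\|^2\le n^2$. The estimate (10) asks for $\mathbf E\|u(s)\|^2=o(n^3)$. We prove it by showing that the law of $u(s)$ approaches that of $v$ on this scale.

For square-integrable random vectors in $\mathbb H$, let $\mathcal M(X,X')$ be the supremum of $\mathbf E\langle X,X'\rangle$ over all couplings of their laws. The quadratic Wasserstein distance satisfies
$$\mathcal W_2^2(X,X')=\mathbf E\|X\|^2+\mathbf E\|X'\|^2-2\mathcal M(X,X').\tag{14}$$
We write $\operatorname{Ent}$ for differential entropy on $\mathbb H$, so that $\operatorname{Ent}(v)=\log\operatorname{vol}(\mathcal K)$.

### 6.1 Step 1: Two Batches as One Gaussian Step

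Let $\zeta_1:=J\xi(s)/h$, $\zeta_2:=\xi(s+1)/h$ and $\zeta:=\zeta_1+\zeta_2$. By (7) and $r_i+r_{n+1-i}=2$, the covariance of $\zeta$, as an operator on $\mathbb H$, is
$$\Sigma=2\ell^2\Big(\mathrm{Id}-\frac1{\mu n}(r-\mathbf 1)(r-\mathbf 1)^{\mathsf T}\Big).$$
Since $\|r-\mathbf 1\|^2\le n/3$, one eigenvalue lies in $[\frac43\ell^2,2\ell^2]$, and all others equal $2\ell^2$. Hence $\tau:=(\det\Sigma)^{1/(n-1)}$ satisfies
$$\tau=\Theta(\ell^2)=\Theta(n^3/b)=o(1),\qquad\operatorname{tr}\Sigma-(n-1)\tau=O(\tau).\tag{15}$$
Let $G$ be a centred Gaussian vector with covariance $\Sigma$, independent of the process.

**Lemma 6.1.** *For every $s\ge0$,*
$$\mathcal W_2^2(u(s+2),v)\le\mathcal W_2^2(u(s),v)+\tau\big(\operatorname{Ent}(u(s)+G)-\operatorname{Ent}(v)+o(n)\big).$$

*Proof.* Write $u:=u(s)$.

*Removing the sorting.* For $f\in\mathcal K$, the vector $y^{\mathrm{lin}}+hf$ is sorted. By the rearrangement inequality, sorting does not increase the distance to a sorted vector. So (8) gives
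$$\|u(s+1)-f\|\le\|Ju(s)+\xi(s)/h-f\|\qquad\text{for all }s\text{ and all }f\in\mathcal K.$$
Since $J\mathcal K=\mathcal K$, we also have $\|Ju(s+1)-f\|\le\|u+\zeta_1-f\|$. Applying the first inequality at time $s+1$ and expanding the square yields
$$\|u(s+2)-f\|^2\le\|Ju(s+1)+\zeta_2-f\|^2\le\|u+\zeta-f\|^2+2\langle Ju(s+1)-u-\zeta_1,\zeta_2\rangle .$$
This holds for all $f\in\mathcal K$ simultaneously. The last term does not involve $f$. It has mean zero, because $\zeta_2$ is centred and independent of the first argument. Take for $f$ a copy of $v$ that is optimally coupled with $u+\zeta$. Then
$$\mathcal W_2^2(u(s+2),v)\le\mathcal W_2^2(u+\zeta,v).\tag{16}$$

*Passing to Gaussian noise.* The vector $\Sigma^{-1/2}\zeta$ is $b^{-1/2}$ times a sum of $b$ independent copies of
$$X:=\frac{\sqrt b}h\,\Sigma^{-1/2}(JY+Y'),$$
where $Y'$ is an independent copy of $Y$. The vector $X$ is centred and has identity covariance. Since $\|Y\|\le W+1$ and $b/(h\ell)^2=n/\mu$, we have $\mathbf E\|X\|^4=O(n^2)$. Theorem A.1 and (15) give
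$$\mathcal W_2(\zeta,G)=O\big(\sqrt\tau\cdot n^{5/4}/\sqrt b\big)=O(\tau n^{-1/4}).$$
By the Cauchy–Schwarz inequality,
$$|\mathcal M(u+\zeta,v)-\mathcal M(u+G,v)|\le\mathcal W_2(\zeta,G)\,(\mathbf E\|v\|^2)^{1/2}=O(\tau n^{3/4}).$$
Also $\mathbf E\|u+\zeta\|^2=\mathbf E\|u+G\|^2$. So by (14),
$$\mathcal W_2^2(u+\zeta,v)\le\mathcal W_2^2(u+G,v)+O(\tau n^{3/4}).\tag{17}$$

*The Gaussian step.* Let $A:=(\Sigma/\tau)^{1/2}$. This operator is symmetric with determinant one, so $A$ and $A^{-1}$ preserve entropy. Moreover, $\mathcal M(A^{-1}X',Av)=\mathcal M(X',v)$ for every $X'$, and $A^{-1}G$ has covariance $\tau\,\mathrm{Id}$. Apply Theorem A.2 to $A^{-1}u$ and $Av$, and rewrite the result with (14):
$$(n-1)\tau-2\big(\mathcal M(u+G,v)-\mathcal M(u,v)\big)\le\tau\big(\operatorname{Ent}(u+G)-\operatorname{Ent}(v)\big).$$
By (14) and (15), the left side equals $\mathcal W_2^2(u+G,v)-\mathcal W_2^2(u,v)-O(\tau)$. Together with (16) and (17), this proves the lemma. ∎

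### 6.2 Step 2: An Entropy Bound

**Lemma 6.2.** *For every $s\ge0$, with $u:=u(s)$,*
$$\operatorname{Ent}(u+G)-\operatorname{Ent}(v)\le-\frac{\mathbf E\|u\|^2}{8n^2}+O(\tau^{-1/4})\cdot\mathbf E\operatorname{ex}(u)+o(n).$$

*Proof.* Let $a:=\tau^{-1/4}$ and $X:=u+G$. For $f\in\mathbb H$, define $\bar f\in\mathcal K$ by clipping each $\nabla f_k$ to $[-1,1]$. Put
$$\Phi(f):=\frac{\|\bar f\|^2}{4n^2}-a\operatorname{ex}(f).$$
Let $\mathbf E^*$ denote expectation under the density on $\mathbb H$ proportional to $e^{-a\operatorname{ex}(f)}$. Integrating in the coordinates $\nabla f$ gives
$$\int_{\mathbb H}e^\Phi=\operatorname{vol}(\mathcal K)\cdot(1+1/a)^{n-1}\cdot\mathbf E^*e^{\|\bar f\|^2/(4n^2)}.$$

Under $\mathbf E^*$, the $\nabla\bar f_k$ are independent, symmetric and bounded by $1$. By (13), $\mathbf E^*e^{t\bar f_i}\le e^{t^2n/2}$ for all real $t$. Averaging over a centred normal $t$ of variance $1/(2n)$ gives $\mathbf E^*e^{\bar f_i^2/(4n)}\le\sqrt2$. By convexity of the exponential, $\mathbf E^*e^{\|\bar f\|^2/(4n^2)}\le\sqrt2$.

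Non-negativity of relative entropy gives $\operatorname{Ent}(X)+\mathbf E\Phi(X)\le\log\int e^\Phi$. Hence
$$\operatorname{Ent}(X)-\operatorname{Ent}(v)\le\frac na+1+a\,\mathbf E\operatorname{ex}(X)-\frac{\mathbf E\|\bar X\|^2}{4n^2}.\tag{18}$$

It remains to pass from $X$ to $u$. We have $\operatorname{ex}(X)\le\operatorname{ex}(u)+\|\nabla G\|_1$ and $\mathbf E\|\nabla G\|_1^2=O(n^2\tau)$. So the first three terms on the right of (18) add up to at most $a\,\mathbf E\operatorname{ex}(u)+o(n)$.

By (13), $\|\bar X-u\|_\infty\le\operatorname{ex}(u)+\|\nabla G\|_1$. Therefore
$$\|u\|^2\le2\|\bar X\|^2+4n\operatorname{ex}(u)^2+4n\|\nabla G\|_1^2 .$$
Since $\nabla u_k=\nabla y(s)_k/h-1\ge-1$, we have $\operatorname{ex}(u)\le\operatorname{Range}(sb)/h$. So (9) gives $\mathbf E[\operatorname{ex}(u)^2]\le O(n)\,\mathbf E\operatorname{ex}(u)+o(n^2)$. It follows that
$$\frac{\mathbf E\|\bar X\|^2}{4n^2}\ge\frac{\mathbf E\|u\|^2}{8n^2}-O(1)\cdot\mathbf E\operatorname{ex}(u)-o(n).$$
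Inserting this into (18) proves the lemma. ∎

### 6.3 Completing the Proof of Theorem 4.1(ii)

We control the term $\mathbf E\operatorname{ex}(u)$ with Lemma 4.2. We have $F_k(w)\ge(w_{k+1}-w_k)^+$ and $\nabla z(s)_k=h(1-\nabla u(s)_{n-k})$. By Jensen's inequality, conditionally on $y(s)$,
$$\sum_k\mathbf EF_k(z(s)+\xi(s))\ge h\sum_k(\nabla u(s)_k-1)^+=h\operatorname{ex}(u(s)).$$
The equality uses $\nabla u(s)_k\ge-1$. Two applications of Lemma 4.2 now give
$$\mathbf E\|u(s+2)\|^2\le\mathbf E\|u(s)\|^2+O(n\tau)-2\,\mathbf E\operatorname{ex}(u(s)).\tag{19}$$

Consider the potential
$$\Psi_s:=\mathcal W_2^2(u(s),v)+\sqrt\tau\cdot\mathbf E\|u(s)\|^2 .$$
Recall that $\mathbf E\|u(s)\|^2=O(n^3)$ by (9), and that $\mathbf E\|v\|^2\le n^2$. So (14) gives $\Psi_s=\mathbf E\|u(s)\|^2+o(n^3)$.

Combine Lemmas 6.1 and 6.2 with (19). The coefficient of $\mathbf E\operatorname{ex}(u(s))$ is $O(\tau^{3/4})-2\sqrt\tau$, which is negative for large $n$. Hence
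$$\Psi_{s+2}\le\Psi_s-\frac\tau{8n^2}\mathbf E\|u(s)\|^2+o(n\tau)\le\Big(1-\frac\tau{8n^2}\Big)\Psi_s+o(n\tau).$$
We have $\Psi_0,\Psi_1=O(n^3)$ and $\tau/n^2=\Theta(1/B)$. So $\Psi_s=o(n^3)$ for $s=\omega(B)$. Then $\mathbf E\|g(s)\|^2=h^2\cdot o(n^3)=o(nB^2)$, which is (10). ∎

## 7 Lower Bounds

The leading terms in Theorem 3.1 cannot be reduced. As in [LS22a, Proposition 7.4], it is enough to look at the first batch.

**Proposition 7.1.** *Under the assumptions of Theorem 3.1, let the first batch have size $b$. With probability at least $1-2n^{-24}$,*
$$\operatorname{Gap}(b)\ge b(p_n-1/n)-\nu\qquad\text{and}\qquad\operatorname{Range}(b)\ge R-2\nu .$$

*Proof.* Apply (2) with $t=0$ and $b'=b$. ∎

We now turn to the role of monotonicity. In [LS22a], Theorem 5.1 is stated under $\mathcal D_2$ (also called $\mathcal C_2$ there) and the following condition, with constant parameters.

- **Condition $\mathcal C_1(\delta,\epsilon)$:** $\sum_{i\le k}p_i\le(1-\epsilon)\frac kn$ for $k\le\delta n$, and $\sum_{i\ge k}p_i\ge\big(1+\frac{\epsilon\delta}{1-\delta}\big)\frac{n-k+1}n$ for $k>\delta n$.

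**Proposition 7.2.** *Let $n\ge4$ be a power of two, let $b\ge144\,n\log n$, and let all weights be one. There is a vector $p$ satisfying $\mathcal C_1(1/2,1/4)$ and $\mathcal D_2(3/2)$ such that, for $m=(\log_2n-1)\,b$,*
$$\Pr\Big[\operatorname{Gap}(m)\ge\frac{\log_2n-1}4\cdot\frac bn\Big]\ge1-n^{-2}.$$

*Proof.* For $i\le n/2$, let $p_i=0$ if $i$ is odd and $p_i=\frac3{2n}$ if $i$ is even. For $i>n/2$, let $p_i=\frac5{4n}$. The prefix sums for $k\le n/2$ are at most $\frac{3k}{4n}$, and the suffix condition holds with equality.

We show by induction on $s\le\log_2n-1$ that, after $s$ batches, the $n/2^{s+1}$ heaviest bins have normalized load at least $sB/4$. This holds for $s=0$. In the inductive step, half of these bins have even rank, and each of those expects $3B/2$ balls in the next batch. By a Chernoff bound, each receives at least $5B/4$ balls, except with probability $e^{-B/48}\le n^{-3}$. Its normalized load then grows by at least $B/4$. The induction uses fewer than $n$ such events, so a union bound finishes the proof. ∎

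Thus $\mathcal C_1$ and $\mathcal C_2$ alone do not imply a gap of $O(b/n+\log n)$. For these batch sizes, the weaker bound $O((b/n)\log n)$ of [LS22a, Theorem 4.2] is optimal for that class. The step affected in [LS22a, Section 5.2] applies a majorization inequality for linear functions of $p$ to an expression that is not linear in $p$. Under $\mathcal D_0$ and $\mathcal D_1$, the required bound holds entry by entry, and the step is valid.

## 8 Conclusions

For monotone processes satisfying $\mathcal D_2$ and $\mathcal D_3$, we bounded the range for all batch sizes, with the optimal coefficient of $b$. For the $(1+\beta)$-process with constant $\beta$, including Two-Choice, we determined the long-run load profile when $n\log n\ll b\ll n^3$ and when $b\gg n^3$.

Theorem 4.1 does not cover the window $b=\Theta(n^3)$. We expect the constant for Two-Choice to move from $2/3$ to $1/2$ across it, but we have no proof. The long-run constant for $d$-Choice with $d\ge3$ is also open, because our argument needs the symmetry $p_i+p_{n+1-i}=2/n$. Finally, graphical allocation has non-monotone probability vectors and is not covered here. By Proposition 7.2, a bound of $O(b/n+\log n)$ on expanders has to use more than $\mathcal C_1$ and $\mathcal C_2$.

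## A Tools

**Theorem A.1** ([B20, Theorem 1]). *Let $X_1,\dots,X_N$ be independent copies of a centred random vector $X$ in $\mathbb R^d$ with identity covariance and $\mathbf E\|X\|^4<\infty$. Let $G$ be a standard Gaussian vector. Then*
$$\mathcal W_2\Big(\frac1{\sqrt N}\sum_{t=1}^NX_t,\ G\Big)\le\frac{14\,d^{1/4}\,\big\|\mathbf E[XX^{\mathsf T}\|X\|^2]\big\|_{\mathrm{HS}}^{1/2}}{\sqrt N}\le\frac{14\,d^{1/4}\,(\mathbf E\|X\|^4)^{1/2}}{\sqrt N}.$$

The second inequality is the triangle inequality for the Hilbert–Schmidt norm.

**Theorem A.2** ([DMM19, Lemma 5 of the arXiv version], with $\tau=2\gamma$). *Let $X$ and $X'$ be square-integrable random vectors in $\mathbb R^d$, where $X'$ has a density and finite differential entropy. Let $\tau>0$, and let $G$ be a centred Gaussian vector with covariance $\tau\,\mathrm{Id}$, independent of $X$. Then*
$$\mathcal W_2^2(X+G,X')-\mathcal W_2^2(X,X')\le\tau\big(\operatorname{Ent}(X+G)-\operatorname{Ent}(X')\big).$$
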